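\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\begin{document}

\title{Imitation-regularized Optimal Transport under Cost Increases: A Tight Limit on Provable Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imitation-regularized optimal transport (I-OT) on a network is known to be exactly minimax optimal when the fluctuation of path costs has a bounded exponential moment under a Markov prior.
That guarantee concerns an adversary who may also lower costs, which a disaster ordinarily does not do.
In this study, we determine how much of it survives when costs can only increase.
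We construct planar networks with one origin, one destination, and a uniform prior on which every Markov plan, and hence I-OT with any Markov target and any imitation weight, exceeds the minimax cost by a factor $\Omega(\log^2T/\log\log T)$, where $T$ is the horizon.
We also prove that this order is attained.
With one redesigned target per origin--destination pair, I-OT is within $O(\log^2T/\log\log T)$ of the minimax cost on every network, for all marginals, and under any family of convex moment bounds.
Examples show that both the redesign and the separate targets are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}
A transport plan that concentrates on a few cheap routes is vulnerable to disasters.
Chen et al.\ proposed spreading the mass over many routes by means of a Schr\"odinger bridge \cite{chen2017,chen2018}.
Oishi et al.\ incorporated prior knowledge into this approach through imitation-regularized optimal transport (I-OT) \cite{oishi}.
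Building on \cite{eysenbach}, they proved that I-OT minimizes the worst-case cost over all fluctuations with a bounded exponential moment under the prior.
This is remarkable because the fluctuation is an arbitrary function of the whole path, whereas the I-OT plan is a Markov chain.
Related identities between regularization and robustness are known for other regularizers \cite{husain,brekelmans}, including the Tsallis entropy \cite{hashizume}.
However, each of them uses a robust set tailored to its regularizer, and they do not bound the loss on a different set.
In particular, the worst case in \cite{oishi} makes the paths that the plan avoids \emph{cheaper}.

This study asks how far the guarantee extends when costs can only increase.
We show that the best possible approximation factor over a horizon $T$ is
\begin{equation}\label{eq:main}
\Theta\bigl(\log^2T/\log\log T\bigr).
\end{equation}
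The lower bound holds for the robust set of \cite{oishi} itself, with the cost decreases removed.
The upper bound does not depend on the number of nodes, and it allows the exponential moment to be replaced by the mean, the second moment, or any family of convex moments.

Both bounds concern how well a Markov chain can substitute for a chain conditioned to have low cost.
For a fixed chain and a growing horizon, exponential tilting provides an asymptotically equivalent substitute under regularity assumptions \cite{csiszar,chetrite}.
We need a pointwise bound that holds for all chains at a finite horizon, and tilting alone fails to give one.
A question of similar spirit, the approximation of static risk measures by nested ones on scenario trees, is studied in \cite{iancu}.
To our knowledge, neither direction of \eqref{eq:main} was previously known.
Our network is assembled from the hierarchical pinning model of Derrida, Hakim, and Vannimenus \cite{derrida,giacomin}.
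The upper bound divides a budget among dyadic time scales, a device familiar from depth reduction in graphs \cite{valiant}.

The paper proceeds as follows.
Section~\ref{sec:pre} recalls I-OT, and Section~\ref{sec:form} formulates robustness under cost increases.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:ex} examines simpler planning procedures, and Section~\ref{sec:concl} concludes.

\section{Preliminary: imitation-regularized optimal transport over networks}\label{sec:pre}
This section fixes the notation and states the known guarantee.
Logarithms are natural unless a base is shown.

\subsection{Transport plans}
Consider a finite directed graph with edge costs $c(i,j)\in[0,\infty)$.
A path $x=(x_0,\dots,x_T)$ has the cost
\[
C(x):=\sum_{t=0}^{T-1}c(x_t,x_{t+1}).
\]
A distribution on paths is \emph{Markov} if it is the law of a possibly time-varying Markov chain.
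Equivalently, it is proportional to a product $\prod_t M_t(x_t,x_{t+1})$ of non-negative factors.

We fix a Markov prior $Q$ and let $\X$ be its support.
Other paths have unbounded worst-case cost in all the problems below, so we discard them.
The set of paths in $\X$ from $s$ to $d$ is denoted by $\X_{sd}$.
A \emph{plan} is a distribution $P$ on $\X$ under which $x_0$ and $x_T$ have prescribed laws $\nu_0$ and $\nu_T$.
We assume that a plan exists, and we write $\E_P$ for expectation under $P$.

\subsection{I-OT and its robustness}
I-OT with the target $Q$ and the imitation weight $\alpha>0$ selects the plan that minimizes $\E_PC+\alpha\KL{P}{Q}$.
The solution is a Schr\"odinger bridge and is Markov \cite[Theorem~1]{oishi}.
Conditioned on its endpoints, it is proportional to $Qe^{-C/\alpha}$.

\begin{proposition}[{\cite[Theorem~2]{oishi}}]\label{prop:known}
Let
\[
\Cs_{\alpha,\epsilon}:=\bigl\{C+\Delta:\ \alpha\log\E_Qe^{\Delta/\alpha}\le\epsilon\bigr\},
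\]
where $\Delta$ ranges over the real functions on $\X$.
Every plan satisfies
\[
\sup_{\tilde C\in\Cs_{\alpha,\epsilon}}\E_P\tilde C=\E_PC+\alpha\KL{P}{Q}+\epsilon .
\]
\end{proposition}

For a positive plan, the maximizer is $\Delta=\alpha\log(P/Q)+\epsilon$.
It is negative wherever $P/Q<e^{-\epsilon/\alpha}$.

\section{Robust optimal transport under cost increases}\label{sec:form}
In this section, we exclude negative fluctuations and relate the resulting problem to bounds on the density $P/Q$.

\subsection{Formulation}
Let $\Phi$ be a nonempty family of convex functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$, none of which vanishes identically.
A fluctuation $\Delta:\X\to[0,\infty)$ is \emph{admissible} if $\E_Q\phi(\Delta)\le1$ for all $\phi\in\Phi$.
The admissible fluctuations form a compact set.

\begin{prob}[Robust OT under cost increases]\label{prob:robust}
Find a plan that minimizes
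\[
F(P):=\E_PC+U(P),\quad U(P):=\max_{\Delta\ \mathrm{admissible}}\E_P\Delta .
\]
The minimum is denoted by $F^*$.
\end{prob}

For $\epsilon>0$, the function $\phi(y)=(e^{y/\alpha}-1)/(e^{\epsilon/\alpha}-1)$ yields the robust set
\[
\Cs^+_{\alpha,\epsilon}:=\{\tilde C\in\Cs_{\alpha,\epsilon}:\ \tilde C\ge C\}.
\]
The function $\phi(y)=(y/\epsilon)^p$ with $p\ge1$ bounds the $p$th moment of the increase.

We call a plan \emph{OD-Markov} if it is Markov conditioned on each origin--destination pair of positive probability.
Every Markov plan is OD-Markov, and the two notions coincide when there is only one pair.
The OD-Markov plans are exactly those obtained by choosing a coupling of $\nu_0$ and $\nu_T$ and solving one I-OT problem, with its own Markov target, for each pair.
Indeed, a Markov distribution $P$ on $\X_{sd}$ is the I-OT solution for the target proportional to $Pe^{C/\alpha}$.

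Let $\Gamma(T)$ be the smallest number such that every instance of Problem~\ref{prob:robust} with horizon $T$ has an OD-Markov plan with $F(P)\le\Gamma(T)F^*$.
For the sets in Proposition~\ref{prop:known}, the corresponding factor is $1$.
We will show that $\Gamma(T)$ has the order \eqref{eq:main}.

\subsection{Relation to density bounds}
The first statement is a comparison of the usual convex-order type.
It removes $\Phi$ from the upper bound.

\begin{proposition}\label{prop:compare}
Let $P^*$ be a plan, let $\gamma$ be the law of $(x_0,x_T)$ under $P^*$, and let $\kappa\ge1$.
For each pair with $\gamma_{sd}>0$, suppose that a set $S_{sd}\subset\X_{sd}$ and a distribution $P_{sd}$ on $\X_{sd}$ satisfy
\[
P^*(S_{sd})\ge\frac{\gamma_{sd}}2,\qquad P_{sd}\le\frac{\kappa\,Q}{Q(S_{sd})}.
\]
Then the plan $P:=\sum\gamma_{sd}P_{sd}$ satisfies $U(P)\le2\kappa U(P^*)$.
\end{proposition}
\begin{pf}
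Let $\Delta$ be admissible.
Define $\Delta'$ to be $y_{sd}:=\E_{P_{sd}}\Delta/\kappa$ on each $S_{sd}$ and zero elsewhere.
For $\phi\in\Phi$, convexity and $\phi(0)=0$ give
\[
Q(S_{sd})\phi(y_{sd})\le\frac{Q(S_{sd})}{\kappa}\E_{P_{sd}}\phi(\Delta)
\le\sum_{x\in\X_{sd}}Q(x)\phi(\Delta(x)).
\]
Summing over the pairs shows that $\Delta'$ is admissible.
Thus, $U(P^*)\ge\E_{P^*}\Delta'\ge\frac12\sum\gamma_{sd}y_{sd}=\E_P\Delta/(2\kappa)$.
\end{pf}

The second statement is used for the lower bounds.

\begin{proposition}\label{prop:large}
For the set $\Cs^+_{\alpha,\epsilon}$ with $\alpha\ge\epsilon/\min_{x\in\X}Q(x)$,
\[
\frac\epsilon2\max_x\frac{P(x)}{Q(x)}\le U(P)\le\epsilon\max_x\frac{P(x)}{Q(x)}.
\]
\end{proposition}
\begin{pf}
By Jensen's inequality, an admissible $\Delta$ has $\E_Q\Delta\le\epsilon$.
Together with $\Delta\ge0$, this gives the upper bound.
For the lower bound, let $\Delta$ equal $\epsilon/(2Q(x))$ at one path $x$ and zero elsewhere.
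Because $e^y-1\le2y$ on $[0,1/2]$, we have $\E_Qe^{\Delta/\alpha}\le1+\epsilon/\alpha\le e^{\epsilon/\alpha}$.
Hence $\Delta$ is admissible.
\end{pf}

\section{Provable robustness}\label{sec:upper}
This section proves the upper bound on $\Gamma(T)$.
Proposition~\ref{prop:compare} suggests conditioning $Q$ on a set $S$ of cheap paths.
The conditioned process must remember its accumulated cost and is generally not Markov.
The following theorem supplies a Markov substitute.

\begin{thm}\label{thm:cond}
Let $b\ge1$, $L:=1+\lceil\log_2T\rceil$, and
\[
\rho:=L\Bigl(4+\frac{\log T}{b}\Bigr).
\]
If $S:=\{x\in\X_{sd}:C(x)\le B\}$ is nonempty, there is a Markov distribution $P$ on $\X_{sd}$ such that
\[
P\le\frac{2e^b\,Q}{Q(S)},\qquad \E_PC\le\rho B.
\]
\end{thm}
\begin{pf}
If $B=0$, then $Q(\cdot\mid S)$ has product form and suffices.
Otherwise, we rescale the costs so that $B=1$.

A \emph{filter} is a function $w(x)=\prod_tw_t(x_t,x_{t+1})$ with all factors in $[0,1]$.
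A \emph{mask} is a filter with all factors in $\{0,1\}$.
Put
\[
Z(w):=\sum_{x\in\X_{sd}}Q(x)w(x),\qquad z:=\tfrac12e^{-b}Q(S).
\]
The distribution $P_w:=Qw/Z(w)$ on $\X_{sd}$ is Markov and is at most $Q/Z(w)$.
It therefore suffices to find a filter with $Z(w)\ge z$ and $\E_{P_w}C\le\rho$.
Suppose that none exists.

\emph{Step 1: a consequence of this assumption.}
For every filter $w$ and every $\eta>0$,
\begin{equation}\label{eq:drop}
Z(w)\le ze^{\eta\rho}\ \Longrightarrow\ Z(we^{-\eta C})<z.
\end{equation}
Indeed, if the filter $w':=we^{-\eta C}$ has $Z(w')\ge z$, then $\E_{P_{w'}}C>\rho$.
Jensen's inequality then gives $Z(w)=Z(w')\E_{P_{w'}}e^{\eta C}>ze^{\eta\rho}$.

\emph{Step 2: halving the tilt.}
For a mask $\chi$, let $\sigma(\chi):=\sum_{x\in S}Q(x)\chi(x)$.
Suppose that $\beta\ge2b$, that $\chi$ forbids all edges of cost greater than $1$, and that $Z(\chi e^{-\beta C})<z$.
We claim that some mask $\chi'\le\chi$ satisfies
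\begin{equation}\label{eq:half}
Z(\chi'e^{-\beta C/2})<z,\qquad\sigma(\chi')\ge\sigma(\chi)-ze^{-\beta/2}.
\end{equation}

Set $\eta:=\beta/(2L)$, so that
\begin{equation}\label{eq:eta}
\eta\rho\ge2\beta+\log T.
\end{equation}
For $1\le j\le L$, divide $\{0,\dots,T-1\}$ into consecutive \emph{windows of level $j$} of length $2^{j-1}$, the last of which may be shorter.
For a window $I$, define $C_I(x):=\sum_{t\in I}c(x_t,x_{t+1})$ and the filters
\[
w_{j,I}:=\exp\bigl(-j\eta C-\beta(C-C_I)\bigr),\qquad j\ge0.
\]
We construct masks $\chi=\chi_1\ge\chi_2\ge\dots\ge\chi_L$ such that
\begin{equation}\label{eq:inv}
Z(\chi_jw_{j,I})<z\quad\text{for all windows $I$ of level $j$.}
\end{equation}
A window of level $1$ is a single step, so $C_I\le1$ wherever $\chi=1$.
Thus $Z(\chi w_{0,I})\le ze^\beta\le ze^{\eta\rho}$, and \eqref{eq:drop} gives \eqref{eq:inv} for $j=1$.

Assume \eqref{eq:inv} for some $j<L$, and let $I$ have level $j+1$.
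If $I$ is also a window of level $j$, its inequality is inherited by monotonicity.
Otherwise, $I$ consists of a window $I_1$ of level $j$ followed by another one, $I_2$.
Let $\tau:=\min I_2$ and consider the measure
\[
\mu:=Q\chi_je^{-(j\eta+\beta)C}\quad\text{on }\X_{sd}.
\]
For each node $v$ with $m(v):=\mu(x_\tau=v)>0$, let $f_i(v)$ be the mean of $e^{\beta C_{I_i}}$ under $\mu$ conditioned on $x_\tau=v$.
By \eqref{eq:inv},
\begin{equation}\label{eq:halves}
\sum_vm(v)f_i(v)<z,\qquad i=1,2.
\end{equation}
We forbid the event $x_\tau=v$ whenever $f_2(v)>e^{\eta\rho}$.
The mask $\chi_{j+1}$ is obtained from $\chi_j$ by doing this for all such windows $I$.

Because $\mu$ has product form, $C_{I_1}$ and $C_{I_2}$ are independent given $x_\tau$.
Consequently,
\[
Z(\chi_{j+1}w_{j,I})\le\sum_{v:\,f_2(v)\le e^{\eta\rho}}m(v)f_1(v)f_2(v)\le ze^{\eta\rho},
\]
and \eqref{eq:drop} gives \eqref{eq:inv} for $j+1$.

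It remains to bound the loss in $\sigma$.
By \eqref{eq:halves}, the paths forbidden on account of $I$ have $\mu$-mass at most $ze^{-\eta\rho}$.
On $S$, we have $Q\chi_j\le e^{3\beta/2}\mu$.
By \eqref{eq:eta}, these paths contribute at most $ze^{-\beta/2}/T$ to $\sigma(\chi_j)$.
Over all levels, two windows are merged exactly $T-1$ times.
Finally, the only window of level $L$ has $w_{L,I}=e^{-\beta C/2}$.
Thus $\chi':=\chi_L$ satisfies \eqref{eq:half}.

\emph{Step 3: iteration.}
The indicator of $\{C=0\}$ is a filter, so our assumption implies $Z(\mathbf 1_{C=0})<z$.
Hence $Z(e^{-\beta C})<z$ for $\beta=2^Kb$ with a sufficiently large integer $K$.
Start from the mask that forbids exactly the edges of cost greater than $1$, for which $\sigma=Q(S)$.
Applying Step~2 with $\beta=2^Kb,2^{K-1}b,\dots,2b$ yields a mask $\chi$ with $Z(\chi e^{-bC})<z$ and
\[
\sigma(\chi)\ge Q(S)-z\sum_{i\ge0}e^{-2^ib}\ge\tfrac12Q(S).
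\]
However, $Z(\chi e^{-bC})\ge e^{-b}\sigma(\chi)\ge z$, which is a contradiction.
\end{pf}

\begin{thm}\label{thm:upper}
For $T\ge3$ and $L=1+\lceil\log_2T\rceil$,
\[
\Gamma(T)\le2L\Bigl(4+\frac{\log T}{\log L}\Bigr)=O\Bigl(\frac{\log^2T}{\log\log T}\Bigr).
\]
\end{thm}
\begin{pf}
Let $P^*$ solve Problem~\ref{prob:robust}.
For each pair that it uses, apply Theorem~\ref{thm:cond} with $b=\log L$ and $B=2\E_{P^*}[C\mid x_0=s,x_T=d]$.
By Markov's inequality, the corresponding set $S_{sd}$ carries at least half of $P^*(\X_{sd})$.
Proposition~\ref{prop:compare} with $\kappa=2L$ then gives an OD-Markov plan $P$ with
\[
\E_PC\le2\rho\,\E_{P^*}C,\qquad U(P)\le4L\,U(P^*).
\]
Since $4L\le2\rho$, we obtain $F(P)\le2\rho F^*$.
\end{pf}

\begin{remark}
At the expense of a further factor of $2$, the filter can be taken to be a mask.
With $B=1$, the function $\sum_{x\in\X_{sd}}Q(x)w(x)(2\rho-C(x))$ is affine in each entry $w_t(i,j)$, so a mask maximizes it.
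The maximum is at least $z\rho$, and hence this mask has $Z\ge z/2$ and mean cost at most $2\rho$.
Thus, it suffices to close selected edges at selected times for each pair and to follow $Q$ conditioned on the remaining paths.
\end{remark}

\section{Limit of robustness}\label{sec:lower}
This section shows that Theorem~\ref{thm:upper} has the correct order.
We construct a network that contains many cheap paths, although any Markov chain that is equally well spread must be expensive.

\subsection{Construction}
We first use networks with edge weights in $\{1,1/2\}$.
Each has an entry and an exit, and all paths between them have the same length.
The weight $W(x)$ of such a path is the product of its edge weights.
Edges have weight $1$ and cost $0$ unless stated otherwise.
Fix an integer $r\ge6$, and put $J:=2^r$ and $\xi:=8/J$.

The network $N_0$ consists of two parallel chains of length $r-3$.
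On one of them, the \emph{toll chain}, all edges have weight $1/2$ and the first has cost $1$.
Hence $N_0$ has a path of cost $0$ and weight $1$, and a path of cost $1$ and weight $\xi$.

For a network $N$ of length $\ell$, the network $D(N)$ has two parallel branches:
\begin{itemize}
\item Main branch: an edge of weight $1/2$ followed by two copies of $N$ in series.
\item Bypass: a chain of length $2\ell+1$ whose first edge has weight $1/2$.
\end{itemize}
Set $N_{j+1}:=D(N_j)$ for $0\le j<J$.
Let $N_0'$ be an edge of weight $1/2$ followed by $N_J$, and set $N'_{j+1}:=D(N'_j)$ for $0\le j<J$.
Because $D$ doubles $\ell+1$, the final network $N'_J$ has length at most $r4^J$ and has $O(rJ4^J)$ edges.

The operation $D$ transforms the total weight by $Z\mapsto(Z^2+1)/2$.
This is the recursion of \cite{derrida,giacomin} at the parameter value where its two fixed points merge.
No result about that model is needed below.

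\subsection{Weight of the cheap paths}
\begin{proposition}\label{prop:count}
For an integer $1\le k\le J/2$, the paths of cost $k$ in $N'_J$ have total weight at least $2^k/J^3$.
\end{proposition}
\begin{pf}
Let $A_{j,k}$ and $A'_{j,k}$ be the total weights of the paths of cost $k$ in $N_j$ and $N'_j$.
Then $A_{j,0}=1$ and, for $k\ge1$,
\begin{equation}\label{eq:rec}
A_{j+1,k}=A_{j,k}+\frac12\sum_{i=1}^{k-1}A_{j,i}A_{j,k-i}.
\end{equation}
Write $(j)_i:=j(j-1)\cdots(j-i+1)$ and $(j)_0:=1$.
We claim that
\[
A_{j,k}\ge\xi(\xi/2)^{k-1}(j)_{k-1}.
\]
This is clear for $j=0$ or $k=1$.
The induction step follows from \eqref{eq:rec} and the relations
\begin{align*}
(j)_{i-1}(j)_{k-i-1}&\ge(j)_{k-2},\\
(j)_{k-1}+(k-1)(j)_{k-2}&=(j+1)_{k-1}.
\end{align*}
For $k\le J/2$, we obtain $A_{J,k}\ge\xi(\xi J/4)^{k-1}=2^{k+2}/J$.

Next, $A'_{0,0}=1/2$ and $A'_{j+1,0}=(1+(A'_{j,0})^2)/2$.
Induction gives $A'_{j,0}\ge(j+2)/(j+4)$, because $(j+3)(j+5)\le(j+4)^2$.
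Counting only the paths whose entire cost lies in one of the two copies gives $A'_{j+1,k}\ge A'_{j,0}A'_{j,k}$.
Therefore,
\[
A'_{J,k}\ge\frac{A_{J,k}}2\prod_{j=0}^{J-1}\frac{j+2}{j+4}
\ge\frac{12\cdot2^k}{J(J+2)(J+3)}\ge\frac{2^k}{J^3}.
\]
\end{pf}

\subsection{Cost of Markov plans}
For a distribution $P$ on the entry--exit paths of a network, we define its \emph{gain} as
\[
g(P):=\max\Bigl\{0,\,-\log\max_x\frac{P(x)}{W(x)}\Bigr\}.
\]
Thus $\max_xP(x)/W(x)\ge e^{-g(P)}$, with equality if $g(P)>0$.
By Proposition~\ref{prop:count}, a gain of $\log2$ is attainable in $N'_J$ at cost $O(\log J)$.
We show that a Markov distribution must pay $\Omega(J^2)$, with one factor of $J$ arising in each half of the construction.

For $g\ge0$, write $u:=1-e^{-g}$ and define the potentials
\[
\psi(g):=g-u+\frac{u^2}2,\qquad\theta_j(g):=g+\frac{ju^2}2\quad(j\ge0).
\]
They are nondecreasing and vanish at $g=0$.

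\begin{proposition}\label{prop:step}
Let $P$ be a Markov distribution on $D(N)$ with gain $g>0$, and let $\pi$ be the probability of the main branch.
Let $g_1$ and $g_2$ be the gains of the distributions induced on the two copies of $N$, given that this branch is taken.
Then
\begin{align}
\psi(g)&\le\pi\bigl(\psi(g_1)+\psi(g_2)\bigr),\label{eq:psi}\\
\theta_{j+1}(g)&\le\pi\bigl(\theta_j(g_1)+\theta_j(g_2)\bigr).\label{eq:theta}
\end{align}
\end{proposition}
\begin{pf}
By the Markov property at the node that joins the copies, the two subpaths are independent given the main branch.
Hence
\[
e^{-g}\ge2(1-\pi),\qquad e^{-g}\ge2\pi e^{-g_1-g_2}.
\]
With $\pi_0:=1-e^{-g}/2>1/2$, it follows that $\pi\ge\pi_0$ and $e^{-g_1-g_2}\le(1-\pi_0)/\pi_0<1$.
The right-hand sides of \eqref{eq:psi} and \eqref{eq:theta} are nondecreasing in $\pi$, $g_1$, and $g_2$.
We may therefore decrease these numbers, keeping $g_1,g_2\ge0$, until
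\[
e^{-g}=2(1-\pi),\qquad\lambda:=e^{-g_1-g_2}=\frac{1-\pi}{\pi}.
\]
With $u_i:=1-e^{-g_i}$, we then have $\lambda=(1-u_1)(1-u_2)$, $\pi=1/(1+\lambda)$, and $u=2\pi-1=\pi(1-\lambda)$.

Pinsker's inequality for two-point distributions gives
\begin{align}
\pi(g_1+g_2)-g&=\pi\log(2\pi)+(1-\pi)\log(2-2\pi)\notag\\
&\ge2(\pi-\tfrac12)^2=u^2/2.\label{eq:a}
\end{align}
Since $1-\lambda=u_1+u_2-u_1u_2$, we also have
\begin{equation}\label{eq:b}
\pi(u_1+u_2)-u=\pi u_1u_2.
\end{equation}
By \eqref{eq:a} and \eqref{eq:b}, the right-hand side of \eqref{eq:psi} exceeds its left-hand side by at least $\pi(u_1-u_2)^2/2\ge0$.

For \eqref{eq:theta}, assume by symmetry that $u_1\ge u_2$, so that $(1-u_1)^2\le\lambda$.
The Cauchy--Schwarz inequality gives
\[
(1-\lambda)^2=\bigl(u_1+(1-u_1)u_2\bigr)^2\le(1+\lambda)(u_1^2+u_2^2).
\]
Multiplying by $\pi^2$ yields $\pi(u_1^2+u_2^2)\ge u^2$.
Adding $j/2$ times this inequality to \eqref{eq:a} proves \eqref{eq:theta}.
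\end{pf}

\begin{proposition}\label{prop:cost}
Every Markov distribution $P$ on $N'_J$ with $g(P)\ge\log2$ has $\E_PC\ge J^2/128$.
\end{proposition}
\begin{pf}
We show that every Markov distribution with gain $g$ satisfies
\begin{align}
\E_PC&\ge\tfrac J{16}\,\psi(g)&&\text{on }N_j,\label{eq:first}\\
\E_PC&\ge\tfrac J{16}\,\theta_j(g)&&\text{on }N'_j.\label{eq:second}
\end{align}
Both are trivial when $g=0$, so let $g>0$.

On $N_0$, let $p=\E_PC$ be the probability of the toll chain.
The bounds $1-p\le e^{-g}$ and $p/\xi\le1$ give $u\le p\le\xi\le1/8$.
Thus $g=-\log(1-u)\le u+u^2$, and
\[
\psi(g)\le2u^2\le2\xi p=16p/J.
\]
On $D(N)$, the mean cost is $\pi$ times the sum of the mean costs of the two induced distributions, which are Markov.
Hence \eqref{eq:psi} proves \eqref{eq:first} by induction.

A distribution with gain $g>0$ on $N'_0$ has gain $g+\log2$ on $N_J$.
Because $u-u^2/2\le1/2$ for every $u$, we have
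\[
\psi(g+\log2)\ge g+\log2-\tfrac12\ge\theta_0(g).
\]
This proves \eqref{eq:second} for $j=0$, and \eqref{eq:theta} extends it to all $j\le J$.
Finally, $g\ge\log2$ implies $u\ge1/2$ and $\theta_J(g)\ge J/8$.
\end{pf}

\begin{thm}\label{thm:lower}
Let $J\ge64$ be a power of two and let $T\ge5^J$.
There is a series--parallel network with $O(T)$ nodes, costs in $\{0,1\}$, one origin, and one destination with the following property.
For the uniform prior on its origin--destination paths and a set $\Cs^+_{\alpha,\epsilon}$ with suitable $\alpha,\epsilon>0$, every Markov plan satisfies
\[
F(P)\ge\frac{J^2}{128},\quad\text{whereas}\quad F^*\le5\log_2J+1.
\]
Consequently, $\Gamma(T)=\Theta(\log^2T/\log\log T)$.
\end{thm}
\begin{pf}
Let $\ell$ be the length of $N'_J$.
Replace each edge of weight $1$ by two parallel two-step routes and each edge of weight $1/2$ by one such route.
The cost of the edge is placed on the first step.
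The new length is $2\ell\le2r4^J\le5^J$, and we extend it to $T$ by a chain of cost $0$.
A path $x$ of $N'_J$ corresponds to exactly $2^\ell W(x)$ new paths.

Let $Q$ be uniform on the $M$ new paths.
It is a time-invariant Markov chain, in which each successor is chosen in proportion to its number of continuations.
Take $\epsilon:=J^22^\ell/M$ and any $\alpha\ge J^22^\ell$.
Proposition~\ref{prop:large} gives
\begin{equation}\label{eq:U}
\tfrac12J^22^\ell\max_xP(x)\le U(P)\le J^22^\ell\max_xP(x).
\end{equation}

Put $k:=5r\le J/2$.
By Proposition~\ref{prop:count}, at least $2^\ell J^2$ new paths have cost $k$.
By \eqref{eq:U}, the uniform plan on these paths has $F\le k+1$.

Now let $P$ be a Markov plan.
Observing it at the times $0,2,\dots,2\ell$ gives a Markov distribution $\bar P$ on $N'_J$ with the same mean cost.
Moreover,
\[
2^\ell\max P\ge\max\bar P/W\ge e^{-g(\bar P)}.
\]
If $g(\bar P)<\log2$, then $U(P)\ge J^2/4$ by \eqref{eq:U}.
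Otherwise, $\E_PC\ge J^2/128$ by Proposition~\ref{prop:cost}.

For the last assertion, take the largest power of two $J\le\log_5T$ and combine the bound with Theorem~\ref{thm:upper}.
\end{pf}

\begin{remark}
A self-loop at the destination and an edge back to the origin make the graph strongly connected and aperiodic, as assumed in \cite{oishi}, without changing the $T$-step paths from the origin.
The parameter $\alpha$ of the robust set is exponentially large in $\ell$.
In this regime, the constraint is essentially the mean bound $\E_Q\Delta\le\epsilon$.
The theorem also holds for that bound, for which $U(P)=\epsilon\max P/Q$.
The constants have not been optimized, and the lower bound is of asymptotic significance.
\end{remark}

\section{Implications for logistics planning}\label{sec:ex}
Theorem~\ref{thm:upper} changes the target and treats each origin--destination pair separately.
The first two examples show that neither step can be omitted.
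They use $\Cs^+_{\alpha,\epsilon}$ with $\alpha$ as in Proposition~\ref{prop:large}, and Table~\ref{tb:summary} collects the outcomes.
The third example treats higher moments.
A \emph{fork} means a pair of parallel two-step routes.

\begin{table}[t]
\caption{Worst-case ratio to the minimax cost under cost increases}
\label{tb:summary}
\centering
\begin{tabular}{l|c}
\hline
Freedom given to I-OT & Ratio\\ \hline
Imitation weight only (a single pair) & $\Omega(T/\log T)$\\
One Markov target for all pairs & unbounded at $T=2$\\
One Markov target per pair & $\Theta(\log^2T/\log\log T)$\\ \hline
\end{tabular}
\end{table}

\subsection{Tuning the imitation weight}
Let $R\ge2$ be a power of two.
Join one origin to one destination by three branches that contain $1$, $R$, and $2R^{R+1}$ paths, with path costs $0$, $1$, and $R$, respectively.
Chains of forks realize this with $T=\Theta(R\log R)$.
Let $Q$ be uniform and choose $\epsilon$ so that $\epsilon/Q(x)=R$.
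The uniform plan on the second branch gives $F^*\le2$.

For any imitation weight, I-OT with the target $Q$ returns $P\propto y^{C}$ for some $y\in(0,1)$.
If the third branch has probability at least $1/2$, then $\E_PC\ge R/2$.
Otherwise, $2R^{R+1}y^R<1+Ry\le2R$, so $y<1/R$ and the normalizing constant is less than $4$.
The path of cost $0$ then has probability greater than $1/4$, and $U(P)\ge R/8$.
In both cases, the ratio is at least $R/16=\Omega(T/\log T)$.

\subsection{Sharing one target among all pairs}
Let two origins $s_1,s_2$ be connected to two destinations $d_1,d_2$ through a single hub $h$, with zero costs and uniform marginals.
Take $Q(s_i,h,d_j)=a_ia_j$, where $a=(1-\delta,\delta)$ and $0<\delta\le1/2$.
The only Markov plan gives probability $1/4$ to each path, so it has $F\ge\epsilon/(8\delta^2)$.
Shipping from $s_1$ to $d_2$ and from $s_2$ to $d_1$ gives $F\le\epsilon/\delta$.
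The ratio is at least $1/(8\delta)$, which is unbounded.

\subsection{Bounding a higher moment}
Fix $p>1$ and place $m$ forks in series, each with one route of cost $0$ and one of cost $1$.
Let $Q$ be uniform, and scale the $p$th moment bound so that it reads $\sum_x\Delta(x)^p\le m$.
By H\"older duality, $U(P)=m^{1/p}\|P\|_{p/(p-1)}$.
The uniform plan on the $m$ paths of cost $1$ therefore has $F=2$.

A Markov plan takes the costly routes independently, with probabilities $\pi_i$.
Its mean cost is $k=\sum_i\pi_i$, and
\[
\max_xP(x)=\prod_i\max\{\pi_i,1-\pi_i\}\ge4^{-k}.
\]
Using $4^y\ge y$, we obtain $F(P)\ge k+m^{1/p}4^{-k}\ge p^{-1}\log_4m$.
Since $T=2m$, every fixed moment forces a ratio of $\Omega(\log T)$.

\section{Conclusion}\label{sec:concl}
This study established two facts about I-OT when costs can only increase: (1) no Markov target preserves minimax optimality, even up to a constant factor, and (2) suitably chosen targets lose only a factor of order $\log^2T/\log\log T$ under arbitrary convex moment bounds.
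The two bounds match up to a constant.

Two questions remain open.
For a single $p$th moment with $p>1$, our results place the worst-case ratio between the orders $\log T$ and $\log^2T/\log\log T$.
In addition, Theorem~\ref{thm:upper} is an existence statement, as its proof takes the coupling and the budgets $B$ from an optimal plan.
Selecting them efficiently from the problem data would turn it into a planning algorithm.

\end{document}
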